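# Phase Separation in a Static Medium as a Universal Monotone Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the Allen–Cahn equation $\partial_tu=\varepsilon^2\Delta u+u(1-u)(u-\alpha(x))$ can learn when its trainable weight is the time-independent coefficient $\alpha$. This is the non-homogeneous $\alpha$ problem behind Monteiro's Phase Separation Binary Classifier.

On a cube of dimension $d\ge2$, take two compact classes of continuous initial data with values in $(0,1)$. For all small $\varepsilon$, some medium drives the first class to $0$ and the second to $1$, provided no member of the second lies below a member of the first. This condition is also necessary. It is not sufficient when $d=1$. For $d\ge2$ and small $\varepsilon$, large-time states also approximate in $L^q$, $q<\infty$, every continuous order-preserving map from a compact set of such data to $[0,1]$-valued functions.

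In $\mathbb R^3$, one periodic medium simulates a universal Turing machine, so it is undecidable whether a compactly supported datum invades. These positive results rest on an emulation theorem: the choice of $\alpha$ reproduces any smooth, spatially periodic reaction term vanishing at $0$ and $1$. Our media are smooth but rapidly oscillating, and we do not bound their size.

## 1. Introduction

A binary classifier receives an object, such as a picture, and returns one of two labels. Before training a model, one wants to know which labelings it can represent at all. We answer this question for a model in which the picture is the initial composition of a mixture and the label is the phase that survives.

The Phase Separation Binary Classifier (PSBC) of Monteiro (2020) is built on a discretization of

$$\partial_tu=\varepsilon^2\Delta u+u(1-u)(u-\alpha(x)),\qquad u(\cdot,0)=v.\tag{1.1}$$

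It originates in what Monteiro calls the *non-homogeneous $\alpha$ problem*. One is given a possibly uncountable family of initial states and targets. One seeks the real-valued medium $\alpha(x)$ that brings the states closest to their targets at a time $T^*\le\infty$. Monteiro poses the problem on an interval, proves that the discrete forward propagation stays bounded, and tests the model on handwritten digits. His Section 4.2 proposes passing to a multidimensional Laplacian.

There are reasons to expect little from (1.1). It is an order-preserving gradient flow with a fixed cubic nonlinearity. Moreover, the same $\alpha$ acts at all times. It must read the datum, evaluate the label, and then erase everything else, in either direction. We show that for $d\ge2$, $T^*=\infty$ and small viscosity, order preservation is nevertheless the only obstruction.

### 1.1 Mathematical setting: the non-homogeneous $\alpha$ problem

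Let $\Omega=[0,1]^d$, with Neumann or periodic boundary conditions. Let $\mathscr X$ be the set of continuous functions $\Omega\to(0,1)$, periodic in the periodic case, with the uniform distance. We write $u(t;v)$ for the solution of (1.1).

**Definition 1 (Compatible classes).** Sets $K_0,K_1\subset\mathscr X$ are *compatible* if there are no $v_0\in K_0$ and $v_1\in K_1$ with $v_1\le v_0$ on $\Omega$.

**Theorem 2 (Classification by a static medium).** *Let $d\ge2$ and let $K_0,K_1\subset\mathscr X$ be compact. If they are compatible, then for every sufficiently small $\varepsilon>0$ there is a smooth $\alpha(x)$ such that*

$$\lim_{t\to\infty}\ \sup_{v\in K_Y}\|u(t;v)-Y\|_\infty=0,\qquad Y=0,1.\tag{1.2}$$

*The convergence is exponential. If they are not compatible, no pair $(\varepsilon,\alpha)$ satisfies (1.2).*

Distinct continuous functions with the same integral are never ordered. Hence, once pictures are normalized to the same total brightness, *any* two disjoint compact classes can be separated.

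The theory of monotone systems shows that boundaries of basins of attraction are, under general hypotheses, unordered hypersurfaces (Hirsch, 1988; Takáč, 1991). Theorem 2 is an approximate converse within the family (1.1). It was known that a non-constant $\alpha$ creates many stable states (Angenent et al., 1987). Here it is the basins of the two constant states that are prescribed.

The next result treats general targets.

**Theorem 3 (General targets).** *Let $d\ge2$ and $1\le q<\infty$. Let $K\subset\mathscr X$ be compact, and let $\Phi:K\to L^q(\Omega)$ be continuous with $0\le\Phi(v)\le1$. Then $\Phi$ preserves order if and only if, for every $\gamma>0$ and all sufficiently small $\varepsilon$, there are a smooth $\alpha(x)$ and a time $T$ with*

$$\|u(t;v)-\Phi(v)\|_{L^q}\le\gamma\qquad\text{for all }v\in K,\ t\ge T.$$

This determines the vanishing-viscosity value of Monteiro's problem for $d\geq 2$ and $T^*=\infty$. For finitely many pairs $(v_i,w_i)\in\mathscr X\times L^q$, it is an isotonic regression error:

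$$\lim_{\varepsilon\to0}\inf_\alpha\sum_i\limsup_{t\to\infty}\|u(t;v_i)-w_i\|_{L^q}
=\inf\Big\{\sum_i\|y_i-w_i\|_{L^q}:\ 0\le y_i\le1,\ \ y_i\le y_j\text{ if }v_i\le v_j\Big\}.$$

The comparison principle gives "$\ge$" and Theorem 3 gives "$\le$".

The closest results on classification by flows use weights that change in time (Li et al., 2023; Ruiz-Balet and Zuazua, 2023). So does the multiplicative control of a single reaction-diffusion solution in Cannarsa et al. (2017). A static medium corresponds instead to a network whose layers all share their weights.

In an unbounded medium, even the dependence of $\alpha$ on the task can be removed.

**Theorem 4 (Invasion is undecidable).** *For every Turing machine $M$ there are a rational $\varepsilon>0$ and a $\mathbb Z^3$-periodic trigonometric polynomial $\alpha$ with rational coefficients such that (1.1) on $\mathbb R^3$ has the following properties. Each of the states $0$ and $1$ attracts all uniformly nearby $[0,1]$-valued data. To each input $w$ corresponds a datum $v_w\in C_c^\infty(\mathbb R^3;[0,\frac12])$, a sum of translates of one fixed bump by rational vectors computed from $w$, and:*

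1. *if $M$ halts on $w$, then $u(t;v_w)\to1$ locally uniformly;*
2. *otherwise $u(t;v_w)\le\frac12$ everywhere and for all time.*

*For a universal $M$, no algorithm decides from $w$ whether $v_w$ invades.*

Whether a localized datum invades is a classical question (Aronson and Weinberger, 1978). Sharp thresholds are known on the homogeneous line (Zlatoš, 2006; Du and Matano, 2010). In periodic media there are sufficient conditions for invasion and for blocking (Ducasse and Rossi, 2018). Theorem 4 rules out a decidable necessary and sufficient condition in dimension three.

Turing universality is known for potential wells (Tao, 2017), Euler flows (Cardona et al., 2021), and reaction-diffusion *systems* whose kinetics carry the computation (*Turing's Equations are Turing Universal*, 2026). We know of no earlier such result for a scalar reaction-diffusion equation.

### 1.2 Outline of the paper

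Section 2 explains the two ingredients: emulation of an arbitrary reaction term, and the design of reaction terms that perform logic. Section 3 derives Theorems 2–4. Section 4 discusses dimension one, the discrete model and the limits of the results. The lengthier proofs are in Appendices A and B.

### 1.3 Notation

We write $p(u)=u(1-u)$ and $H=\partial_t-\Delta$. Functions on $\Omega$ are identified with their extensions to $\mathbb R^d$. These are $1$-periodic in the periodic case, and $2$-periodic and even in each variable in the Neumann case.

A *cutoff* is a smooth function with values in $[0,1]$. Given $\eta>0$, we let $\beta$ be an even cutoff on $\mathbb R$, supported in $(-2\eta,2\eta)$ and equal to $1$ on $[-\eta,\eta]$.

A function is *classical* if it is continuous, and of class $C^{2,1}$ after the initial time. Suppose $z>y$ on the parabolic boundary of a compact space-time region, but not throughout it. Then there is a *first contact point*, at which $z=y$ and $Hz\le Hy$. Time derivatives are taken from the left.

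## 2. The reasoning behind the construction

### 2.1 One coefficient imitates any reaction term

Adding $\sqrt2\,n\cos(nx_1)\,g(x,u)$ to a reaction term has the same effect, for large $n$, as adding $g\,\partial_ug$. This is familiar in homogenization with large reaction terms (Allaire and Piatnitski, 2010).

Changing $\alpha$ only provides multiples of $p$ for $g$. However, the effective term can itself be modulated on a coarser scale, and each repetition raises the available degree in $u$ by one. The iteration is a spatial analogue of the saturation method of Agrachev and Sarychev (2005). We apply it to barriers, in the manner of the perturbed test functions of Evans (1989). This gives estimates valid for all time.

**Theorem 5 (Emulation).** *Let $d\ge1$. Let $f\in C^\infty(\mathbb R^d\times\mathbb R)$ be periodic in $x$ with integer period, with $f(x,0)=f(x,1)=0$. Suppose that $0<\mu\le\eta$, $f(x,-\eta)>\mu$ and $f(x,1+\eta)<-\mu$. Let $K$ be a uniformly equicontinuous set of functions $\mathbb R^d\to[0,1]$. For $v\in K$, let*

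$$Hz^\pm=f(x,z^\pm)\pm\mu,\qquad z^\pm(0)=v\pm\mu,$$

*so that $-\eta\le z^\pm\le1+\eta$.*

*For every sufficiently small $\varepsilon$ there is a trigonometric polynomial $\alpha$ with rational coefficients, with the period of $f$ and even in each space variable if $f$ is, such that*

$$z^-(t)\le u(t/\varepsilon^2;v)\le z^+(t)\qquad\text{for all }v\in K,\ t\ge0.\tag{2.1}$$

*Suppose moreover that $f\le-p$ for $u\in[0,a_0]$ and $f\ge p$ for $u\in[a_1,1]$, where $0<a_0<a_1<1$. Then $\alpha$ can be chosen so that, in addition, data with values in $[0,a_0-\mu]$ tend to $0$ and data with values in $[a_1+\mu,1]$ tend to $1$, uniformly and exponentially.*

The conditions at $-\eta$ and $1+\eta$ concern only the extension of $f$ outside $[0,1]$, which is ours to choose. The proof is in Appendix B.1.

### 2.2 Fronts as logical operations

We may now design $f$ freely. The basic element is a strong reaction in a thin band around a graph $u=\theta(x)$. Once the solution crosses the graph on a small ball, it crosses it everywhere.

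**Lemma 6 (Invasion along a connected set).** *Let $Q\subset N\subset\mathbb R^d$, with $Q$ compact and $N$ open. Let $\theta$ be a cutoff, let $0<\eta<1$, and let $r,\tau,A>0$. There is $L>0$ with the following property. Let $z\ge-1$ be classical on $N\times[t_0,t_1]$, with*

$$Hz\ge-A\ \text{ where }z\le\theta,\qquad Hz\ge L\ \text{ where }\theta-\eta\le z\le\theta.$$

*Suppose $x_0\in Q$ and $z(t_0)>\theta$ on $N\cap B(x_0,r)$. Then:*

*(i) $z(x_0,t)>\theta(x_0)$ for all $t\in[t_0,t_1]$;*

*(ii) if $Q$ is connected, $z>\theta$ on $Q\times[t_0+\tau,t_1]$.*

The proof is in Appendix A. Applying the lemma to $1-z$ and $1-\theta$ gives a *downward* version.

We shall need many disjoint connected sets, each visiting the same list of places. This is possible when $d\ge2$.

**Lemma 7 (Interlacing).** *Let $G\subset\mathbb R^d$ be open and connected, with $d\ge2$. Given finitely many nonempty open sets $V_a,O_b\subset G$, some diffeomorphism $\Psi$ with compact support in $G$ satisfies $\Psi(V_a)\cap O_b\ne\emptyset$ for all $a,b$.*

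Indeed, choose distinct points $x_{ab}\in V_a$ and distinct points $y_{ab}\in O_b$. In dimension at least two, compactly supported diffeomorphisms of a connected manifold act transitively on ordered tuples of distinct points (Michor and Vizman, 1994). So we may require $\Psi(x_{ab})=y_{ab}$.

As in the min-max networks of Sill (1997), a monotone label can be written as "the datum lies above one of finitely many templates". We give each template its own connected set and use three mechanisms.

- A slow *lift* raises the solution on that set.
- A much faster *veto* pushes the solution below the template on the whole set, if it starts below the template somewhere.
- A still stronger *ignition* acts only near $u=1$. It is reached when a lift escapes its veto, and it then overwrites everything.

A mirror image of this arrangement produces the label $0$. Appendix B.2 proves the outcome.

**Proposition 8 (A local classifier).** *Let $d\ge2$. Let $W$ be a connected open subset of $(0,1)^d$, or all of $\Omega$, and let $E\subset W$ be compact. Let $K_0,K_1\subset\mathscr X$ be compact, and suppose that each pair $(v_0,v_1)\in K_0\times K_1$ satisfies $v_1>v_0$ somewhere in $W$.*

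*For every sufficiently small $\eta$ there is a smooth $f$, compactly supported in $W\times(-\eta,1+\eta)$ and vanishing at $u=0,1$, with the following properties. Let $z$ be classical on $W\times[0,\infty)$, with*

$$-\eta\le z\le1+\eta,\qquad|Hz-f(x,z)|\le1,\qquad|z(0)-v|\le\eta.$$

*If $v\in K_1$, then for all $t\ge2$:*

*(a) $z>1-2\eta$ on $E$;*

*(b) $f(x,z)\ge0$ wherever $z\le1-8\eta$.*

*If $v\in K_0$, then for all $t\ge2$ we have $z<2\eta$ on $E$, and $f(x,z)\le0$ wherever $z\ge8\eta$. Finally,*

*(c) $f\ge p$ on $E\times[1-3\eta,1]$ and $f\le-p$ on $E\times[0,3\eta]$.*

When $W\ne\Omega$, no boundary condition is imposed on $z$. Classifiers with disjoint supports therefore work side by side.

## 3. The construction applied to classification, regression and computation

In Sections 3.1 and 3.2, $f$ is a classifier from Proposition 8 or a sum of disjointly supported ones, and $\eta\le1/32$. We apply Theorem 5 to $f+\eta\,p(u)(u-\frac12)$ with $\mu=\eta^2/2$. The hypotheses at $-\eta$ and $1+\eta$ hold, and

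$$-\eta\le z^\pm\le1+\eta,\qquad|Hz^\pm-f(x,z^\pm)|\le\eta,\qquad|z^\pm(0)-v|\le\eta.\tag{3.1}$$

Thus Proposition 8 applies to $z^\pm$. In Theorems 2 and 3, necessity follows from the comparison principle, so we prove only sufficiency.

### 3.1 Binary labels: proof of Theorem 2

Use Proposition 8 with $W=E=\Omega$. By (c), the last part of Theorem 5 applies with $a_0=3\eta$ and $a_1=1-3\eta$. For $v\in K_1$, (2.1) and (a) give

$$u(2/\varepsilon^2;v)\ge z^-(2)>1-2\eta\ge a_1+\mu\quad\text{on }\Omega.$$

Hence $u(t;v)\to1$ exponentially, uniformly in $x$ and $v$. The case $v\in K_0$ is symmetric. ∎

### 3.2 General targets: proof of Theorem 3

We write binary outputs on small spheres and let diffusion average them inside. All values lie in $[0,1]$, so it suffices to take $q=1$ and $\gamma=1/n$, and to achieve the error $6\gamma$.

**Reduction to binary questions.** Since $\Phi(K)$ is compact in $L^1$, we can partition $\Omega$ into cubes $C$ such that replacing $\Phi(v)$ by its averages $\Phi_C(v)$ costs at most $\gamma$ in $L^1$, for all $v\in K$. For $1\le i\le n$, the sets

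$$K_1^{C,i}=\{v\in K:\Phi_C(v)\ge i/n\},\qquad K_0^{C,i}=\{v\in K:\Phi_C(v)\le(i-1)/n\}$$

are compact. They are compatible because $\Phi_C$ preserves order. By compactness there is $r>0$ such that, for all $C,i$ and every pair $(v_0,v_1)$ from these sets, $v_1>v_0$ on some ball of radius $r$ in $(0,1)^d$.

Choose finitely many disjoint closed balls $D$ of radius less than $r$, each interior to a cube $C$, covering $\Omega$ up to measure $\gamma$. Their complement $G$ in $(0,1)^d$ is connected and meets every ball of radius $r$ in $(0,1)^d$. By compactness again, there are finitely many nonempty open sets $O_b\subset G$ such that every pair as above satisfies $v_1>v_0$ on some $O_b$.

**Output caps.** On each sphere $\partial D$ choose finitely many disjoint closed caps, each assigned a type $i\in\{1,\dots,n\}$. Choose continuous functions $a_i:\partial D\to[0,1]$ vanishing off the caps of type $i$. We can arrange that their harmonic extensions $P_i$ satisfy

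$$\sum_i\int_D|P_i-1/n|\le\gamma|D|.\tag{3.2}$$

To do so, cut the sphere into small pieces and each piece into $n$ parts of equal area. Almost fill the $i$-th parts with caps, and take $a_i$ close in $L^1$ to the indicator of these caps. Under refinement $a_i\to1/n$ weakly, so Poisson's formula and dominated convergence give (3.2). Also $\sum_iP_i\le1$, by the maximum principle.

Give the caps $E$ disjoint connected open neighborhoods $V_E\subset(0,1)^d$, each meeting only its own ball $D$. Take them so thin that

$$\sum_{l\ne i}P_l<\gamma/2\quad\text{on }V_E\cap D,\quad\text{if }E\text{ has type }i.\tag{3.3}$$

Apply Lemma 7 to the sets $V_E\cap G$ and $O_b$, and put $W_E=\Psi(V_E)$. These sets are disjoint, open and connected. Each meets every $O_b$, and $W_E\cap D=V_E\cap D$ for every $D$.

For a cap $E$ of type $i$ in the cube $C$, apply Proposition 8 to $W_E$, $E$, $K_0^{C,i}$ and $K_1^{C,i}$. Use a common $\eta\le\gamma/8$, and let $f$ be the sum of the resulting classifiers.

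**Averaging.** Fix $v\in K$ and a ball $D\subset C$ with center $c$. Let $I=\{i:v\in K_1^{C,i}\}$, so that $|I|/n\ge\Phi_C(v)-\gamma$. We claim that on $D\times[2,\infty)$,

$$z^->y:=\sum_{i\in I}P_i-\gamma-(e^{2-t}+\eta)(2-|x-c|^2).$$

At $t=2$ we have $y<-\gamma<z^-$. The same holds on $\partial D$ off the caps with type in $I$. On those caps, $z^->1-2\eta>y$ by (a).

Consider an interior first contact point. It is not in a set $W_E$ with type outside $I$, since there $y<-\gamma/2<z^-$ by (3.3). Since $y\le1-8\eta$, property (b) gives $f(x,z^-)\ge0$ at the contact point. Hence $Hz^-\ge-\eta$. But

$$Hy=e^{2-t}(2-|x-c|^2-2d)-2d\eta<-\eta,$$

a contradiction.

The symmetric argument bounds $1-z^+$ from below, using the at least $n(1-\Phi_C(v))-1$ indices with $v\in K_0^{C,i}$. By (2.1), as soon as $e^{2-t}\le\gamma/4$,

$$|u(t/\varepsilon^2;v)-\Phi_C(v)|\le\sum_i|P_i-1/n|+3\gamma\quad\text{on }D.$$

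By (3.2), the balls contribute at most $4\gamma$ in $L^1$. The uncovered set and the passage to averages contribute at most $\gamma$ each. ∎

### 3.3 A periodic computer: proof of Theorem 4

We lay out the space-time diagram of $M$ as a periodic monotone circuit, using the third dimension for crossings. This device was used for sandpiles by Cairns (2018). Our task is to realize the wires and gates in a scalar parabolic equation.

**Rules.** An *atom* is a pair $(a,m)$, where $a$ is a letter of a finite alphabet and $m\in\mathbb Z^3$. We use finitely many rules

$$(a,m+k)\wedge(b,m+l)\Rightarrow(c,m),$$

each imposed for all $m$. A rule with one premise is written by repeating it.

Take $M$ to have one tape, and record its state in the letter under the head. The atom $(a,(i,s,0))$ says that cell $i$ carries $a$ at time $s$. Each cell is determined by three cells at the previous time. This gives rules with three premises, which auxiliary letters split into rules with two.

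Two end markers copy themselves to the left and to the right respectively, and each implies a blank at its site. Every letter containing a halting state implies a letter $\mathsf{halt}$. The *input atoms* of $w$ describe the initial word and head position, flanked by the two markers. By induction on $s$, the derivable tape atoms are exactly those of the space-time diagram. So a $\mathsf{halt}$ atom is derivable if and only if $M$ halts on $w$.

**Wires and gates.** For each rule choose a small closed axis-parallel cube in $(0,1)^3$, called a *gate*. Take these disjoint and of equal size, and repeat them periodically. The centers of the top face, the bottom face and one lateral face are the *terminals* of the two premises and of the conclusion.

For each letter $a$ choose a distinct rational point $x_a\in(0,1)^3$ outside the gates, and call $x_a+m$ the *hub* of $(a,m)$. Join every terminal, periodically, to the hub of its atom by a polygonal arc that leaves the gate perpendicularly. There are finitely many arcs modulo $\mathbb Z^3$. By general position, we may assume that they meet gates, hubs and one another only at their endpoints.

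Now dilate by a large integer $R$. A gate becomes $c+[-s,s]^3$, with $s$ proportional to $R$. Keep only its two *plates*, where $|x_3-c_3|\ge3$, and prolong the first segment of the conclusion's arc to $c$. The *wire* of an atom is the union of its hub, its arcs and its plates. It is a connected union of finitely many convex *pieces*.

For some $c_0>0$ independent of $R$, pieces of different wires are at distance at least $c_0R$. The only exception is when both are among the three pieces inside one gate, and then their distance is at least $3$. At most $O(k^3)$ pieces lie within distance $kR$ of a point, for $k\ge1$. Hence

$$\sup_x\sum_{P:\ \operatorname{dist}(x,P)\ge c_0R-1}e^{-\operatorname{dist}(x,P)}\to0\qquad\text{as }R\to\infty.\tag{3.4}$$

**The reaction term.** Put $\vartheta=\frac38e^{-3}$. The gates work because

$$\frac{e^{-3}}4<\vartheta<\frac1{4\cosh3}.\tag{3.5}$$

Let $\theta$ be smooth, periodic and equal to $\frac14$, with two exceptions:

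- Within distance $2$ of a gate center it takes values in $[\vartheta,\frac14]$, and it equals $\vartheta$ within distance $1$.
- Within distance $2$ of a $\mathsf{halt}$ hub it takes values in $[\frac14,\frac34]$, and it equals $\frac34$ within distance $1$.

Let $\chi$ be a periodic cutoff supported within distance $\eta$ of the wires and equal to $1$ within distance $3\eta/4$. Let $\rho$ be a cutoff vanishing for $u\le\frac12$ and equal to $1$ for $u\ge0.6$. Set

$$f(x,u)=-u+L_1\chi(x)\,\beta(u-\theta(x))+\rho(u)\big(u+L_2\,p(u)\big),\qquad\mu=\eta/2.$$

We take $\eta$ small, then $R$ large, then $L_1,L_2$ large.

The datum $v_w$ has one bump at each input hub. The bump is supported in a ball of radius $\eta$ and takes its maximum value $\frac14+\eta$ on the concentric ball of radius $\eta/2$. These data are uniformly Lipschitz. Theorem 5 applies with $a_0=\eta$ and $a_1=0.6$. It gives one pair $(\varepsilon,\alpha)$ for all inputs, with $\varepsilon$ rational, for which $0$ and $1$ are attracting.

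**If $M$ does not halt.** For a convex piece $P$, let $Y_P=\min\{1,e^{\eta-\operatorname{dist}(x,P)}\}$. This is the infimum of $1$ and the functions $e^{\eta-\ell}$, where $\ell$ is affine, $|\nabla\ell|=1$ and $\ell\le0$ on $P$. Thus $-\Delta Y_P+Y_P\ge0$ in distributions. Summing over the pieces of the wires of derivable atoms, put

$$Z=\min\Big\{\tfrac14+2\eta,\ \ \eta+(\tfrac14+\eta)\sum_PY_P\Big\}.$$

Then $-\Delta Z+Z\ge\eta$, and $v_w+\mu\le Z<\frac12$. We check that $\chi\,\beta(Z-\theta)=0$.

Within distance $\eta$ of a derivable wire, $Z=\frac14+2\eta\ge\theta+2\eta$, because no $\mathsf{halt}$ atom is derivable. Within distance $\eta$ of any other wire, (3.4) gives

$$Z\le\eta+(\tfrac14+\eta)\big(ke^{2\eta-3}+o(1)\big),$$

where $k\le2$ counts the nearby derivable pieces. Away from gate centers $\theta\ge\frac14$, so this is below $\theta-2\eta$. Within distance $2$ of a gate center, the wire in question is that of the conclusion. The premises are then not both derivable, so $k\le1$, and $Z<\vartheta-2\eta$ by (3.5).

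Therefore $f(x,Z)=-Z$, and $Z$ is a stationary supersolution of the equation for $z^+$. By (2.1), $u\le Z<\frac12$ for all time.

**If $M$ halts.** Call a wire *lit* if $z^->\theta$ on its closed $\eta/2$-neighborhood for all large $t$. We have $Hz^-\ge-2$ where $z^-\le1$, whatever $L_1$ and $L_2$ are. There are finitely many wires modulo translations. So Lemma 6 gives one $L_1$ with the following property: a wire is lit if, at some time, $z^->\theta$ on a ball of radius $\eta/2$ centered on it. In particular, the input wires are lit.

Suppose both premises of a gate are lit from time $t_0$ on, and put its center at the origin. On the gap $[-s,s]^2\times[-3,3]$, consider

$$y=\frac{\cosh x_3}{4\cosh3}-\eta-e^{t_0-t}-\frac{\cosh x_1+\cosh x_2}{\cosh s}.$$

On the plates, $y<\frac14<z^-$. On the lateral faces and at $t_0$, $y<-\eta\le z^-$. At a contact point we would have $Hz^-+z^-\ge-\mu$, whereas $Hy+y=-\eta$. Thus $z^->y$. By (3.5), eventually $z^->\vartheta$ on $B(0,1)$, and the conclusion is lit.

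By induction on derivations, some $\mathsf{halt}$ wire is lit. Then $z^->\frac34$ on a ball of radius $\eta/2$ at some time. Choose $L_2$ so that Lemma 6 applies with constant threshold $0.7$ and band width $0.1$ on a closed ball of radius $2$. The same $L_2$ serves for all translates. Repeated application gives $z^->0.7$ on any given compact set for all large $t$.

Consequently $\min\{u(t;v_w),0.7\}\to0.7$ locally uniformly. The solution with constant datum $0.7$ tends uniformly to $1$. Over a fixed time, bounded solutions depend continuously on their data in the locally uniform topology. Together with comparison, these facts give $u(t;v_w)\to1$ locally uniformly.

Rescaling space by $R$ restores the period $1$ and replaces $\varepsilon$ by $\varepsilon/R$. ∎

## 4. Discussion, limitations, and open questions

### 4.1 On the role of the dimension

Monteiro feeds pictures to the PSBC after flattening them into one-dimensional arrays, and regards this step as unsatisfactory. For the continuum model with the readout (1.2), one dimension is indeed too few.

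**Proposition 9 (Failure on an interval).** *For $d=1$, with either boundary condition, there are compatible sets with $|K_1|=2$ and $|K_0|=3$ for which no $\varepsilon>0$ and smooth $\alpha$ satisfy (1.2).*

The proof, in Appendix B.3, uses the Sturm zero number.

### 4.2 Back to the discrete model

With a multidimensional difference Laplacian $\Delta_h$ and all layers shared, the PSBC propagates features by

$$(\mathrm{Id}-\Delta_t\,\varepsilon^2\Delta_h)U^{n+1}=U^n+\Delta_t\,p(U^n)(U^n-\alpha).$$

For small $\Delta_t$, the right side acts coordinatewise as an increasing self-map of $[0,1]$ with Lipschitz constant $1+O(\Delta_t)$. The inverse of the matrix on the left is nonnegative with unit row sums. The scheme is therefore stable in $\ell^\infty$. Being consistent, it converges on bounded time intervals for smooth data, and by approximation uniformly on compact sets of continuous data.

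Hence, for $d\ge2$ and compatible compact classes, a sufficiently fine and deep network with shared weights makes no errors under the rule $\mathrm{Mean}(U)\ge\frac12$.

### 4.3 Size of the medium, and training

Our results are existence statements. In Theorems 2 and 3 the admissible viscosities depend on the data. The medium $\alpha$ is not confined to $[0,1]$. We make no claim that gradient descent finds it.

The restriction $q<\infty$ in Theorem 3 is necessary. Consider the order-preserving assignment $\frac14\mapsto\frac12$, $\frac38\mapsto\frac34$ on constants. If $u(t;\frac14)$ eventually stays uniformly close to $\frac12$, it exceeds $\frac38$ at some time $t_0$. Then $u(t;\frac38)\le u(t+t_0;\frac14)$ stays away from $\frac34$.

We do not know whether Theorem 2 holds under the constraint $0<\alpha<1$, or whether Theorem 4 holds in the plane.

# Appendix

## A. A maximum principle with a moving barrier

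**Proof of Lemma 6.** Shrink $r$ so that the closed $2r$-neighborhood of $Q$ lies in $N$ and the initial inequality holds on the closed ball.

If $Q$ is connected, cover it by finitely many balls of radius $r$ centered on $Q$. Any two points of $Q$ are joined within their union by a polygonal path of length at most $V\tau$, for some fixed $V$. For (ii), let $\xi(t)$ travel from $x_0$ to a given point of $Q$ during $[t_0,t_0+\tau]$, at speed at most $V$, and then rest. For (i), take $\xi\equiv x_0$.

Let $\Gamma$ be smooth and nondecreasing, with $\Gamma(s)=0$ for $s\le0$ and $\Gamma(s)=s$ for $s\ge\eta$. On the tube $|x-\xi(t)|\le r$, put

$$\mathcal E=e^{-\lambda(|x-\xi|^2-r^2/4)},\qquad s=4(1-\mathcal E),\qquad y=\theta-\Gamma(s).$$

Initially $y\le\theta<z$. For large $\lambda$, on the lateral boundary $s>2$, so $y<-1\le z$.

At a first contact point, $y\ge-1$ forces $s\le2$. If $\eta<s\le2$, then $|x-\xi|>r/2$ and $\frac12\le\mathcal E\le1$. Hence

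$$Hy\le|\Delta\theta|+4\mathcal E\,(2\lambda rV+2d\lambda-\lambda^2r^2)<-A$$

for large $\lambda$, contradicting $Hz\le Hy$. Fix such a $\lambda$.

If $s\le\eta$, then $\theta-\eta\le z\le\theta$, so $Hz\ge L$. But $Hy$ is bounded independently of the path and of $z$, and we take $L$ above this bound.

So there is no contact. Since $y=\theta$ at $x=\xi(t)$, both claims follow. ∎

## B. Proofs and auxiliary results

### B.1 Proof of Theorem 5

Let $\mathscr S$ be the algebra of smooth functions of $x$ having the period of $f$, and its evenness when applicable. Let $\mathscr F$ be the space of reaction terms $p(u)h(x,u)$, with $h$ smooth and $h(\cdot,u)\in\mathscr S$. It contains $f$. Write $\mathcal R_f[z]=Hz-f(x,z)$.

A *test family* is a family of pairs $(z,m)$ of functions on $\mathbb R^d\times[0,\infty)$, with $z$ smooth and $0<m\le1$, such that

$$|p(z)|\le C_0m,\qquad|\partial^kz|\le C_km.$$

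Here $\partial^k$ is any space-time derivative of order $k\ge1$, and the constants are common to the family. In particular the functions $z$ are uniformly bounded. The weights $m$ will give exact convergence to $0$ and $1$.

We call $f\in\mathscr F$ *reachable* from $\mathscr A\subset\mathscr F$ if the following holds. For every test family and every $\sigma>0$, there are one $\tilde f\in\mathscr A$ and a test family $(\tilde z,m)$, with the same index set and weights, such that

$$|\tilde z-z|+\big|\mathcal R_{\tilde f}[\tilde z]-\mathcal R_f[z]\big|\le\sigma m.\tag{B.1}$$

Reachability is transitive. Also, if $h_n\to h$ uniformly for bounded $u$, then $ph$ is reachable from $\{ph_n\}$, with $\tilde z=z$.

**Lemma 10 (One homogenization step).** *For $f,g\in\mathscr F$, the term $f+g\,\partial_ug$ is reachable from $\{f+bg:b\in\mathscr S\}$.*

**Proof.** Let $a(s)=\sqrt2\cos s$ and $n\in2\pi\mathbb N$. Below, $a$ and its derivatives are evaluated at $nx_1$. Put $f_n=f+nag$. For a test pair $(z,m)$, define the functions $G=g(x,z)$ and $J=(g\,\partial_ug)(x,z)$ of $(x,t)$. Since $g$ contains the factor $p$, both are $O(m)$, as are all their derivatives. Set

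$$z_n=z+\frac{aG}{n}+\frac1{n^2}\Big(2a'\,\partial_1G+\tfrac14\cos(2nx_1)\,J\Big).$$

For each $n$ the pairs $(z_n,m)$ form a test family, and $z_n-z=O(m/n)$. Since $a''=-a$, the two terms of order one containing $a'\partial_1G$ cancel in $Hz_n$, which leaves

$$Hz_n=Hz+naG+\cos(2nx_1)\,J+O(m/n).$$

By Taylor's formula,

$$f_n(x,z_n)=f(x,z)+naG+a^2J+O(m/n).$$

As $a^2=1+\cos(2nx_1)$, we get $\mathcal R_{f_n}[z_n]=\mathcal R_f[z]-J+O(m/n)$, uniformly over the family. ∎

**Raising the degree.** Let $\mathscr P_j\subset\mathscr F$ consist of the terms $ph$ with $h$ a polynomial of degree at most $j$ in $u$. Fix $j\ge1$, $f_0\in\mathscr P_j$ and $c\in\mathscr S$. For $\Lambda>0$, take $g=p\,(\Lambda+cu^j/\Lambda)\in\mathscr P_j$. Then

$$g\,\partial_ug=\Lambda^2pp'+c\,p\,u^j\big((j+2)-(j+4)u\big)+\frac{c^2}{2\Lambda^2}\,\partial_u(p^2u^{2j}).$$

Since $pp'\in\mathscr P_1$, we may apply Lemma 10 to $f_0-\Lambda^2pp'$ and $g$ without leaving $\mathscr P_j$. Letting $\Lambda\to\infty$ shows that

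$$f_0+c\,p\,u^j\big((j+2)-(j+4)u\big)$$

is reachable from $\mathscr P_j$. Every element of $\mathscr P_{j+1}$ has this form.

Bernstein polynomials in $u$ approximate any $h$ on a bounded interval, uniformly in $x$, and have coefficients in $\mathscr S$. By induction and transitivity, all of $\mathscr F$ is reachable from $\mathscr P_1$.

**Returning to the Allen–Cahn term.** Take $p\,(c_0+c_1u)\in\mathscr P_1$ and any $\varepsilon$ with $\varepsilon^{-2}>\max c_1$. Put $c=\sqrt{(\varepsilon^{-2}-c_1)/2}$ and $g=cp$. Then

$$p\,(c_0+c_1u)=p\,(\varepsilon^{-2}u+c_0-c^2)+g\,\partial_ug.$$

By Lemma 10, this is reachable from $\{\varepsilon^{-2}p\,(u-\alpha):\alpha\in\mathscr S\}$.

We conclude that, given $f$, a test family and $\sigma$, for every sufficiently small $\varepsilon$ estimate (B.1) holds with some $\tilde f=\varepsilon^{-2}p\,(u-\alpha)$. Since $p(\tilde z)=O(m)$, a uniformly small change of $\alpha$ changes the residual by a small multiple of $m$. So $\alpha$ may be taken to be a trigonometric polynomial with rational coefficients. Note that $u(t/\varepsilon^2;v)$ solves $Hu=\tilde f(x,u)$.

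**Choice of the test family.** Mollify the data $v\in K$ with one kernel, obtaining $v'$ with $|v'-v|\le\mu/4$ and uniformly bounded derivatives. Let

$$Hy=f(x,y)-\mu,\qquad y(0)=v'-3\mu/4.$$

Then $z^-\le y\le1+\eta$. By parabolic regularity, each derivative of $y$ is bounded uniformly in $x$, $t$ and $v$. For small $\sigma\le\mu/4$ we have $\mathcal R_f[y+\sigma]\le-\mu/2$.

Include all pairs $(y+\sigma,1)$ in the test family. By (B.1), the corresponding $\tilde z$ is a bounded subsolution for $\tilde f$. It satisfies $\tilde z\ge y$ and $\tilde z(0)\le v-\mu/2+2\sigma\le v$. Comparison gives the lower bound in (2.1). Including the symmetric supersolutions gives the upper bound.

For the last assertion, also include the solution of $z'=\frac12p(z)$, $z(0)=a_1$, with weight $m=p(z)$. All its derivatives are $O(m)$, and $\mathcal R_f[z]\le-m/2$. For $\sigma<\min\{\mu,\frac12\}$, the corresponding $\tilde z$ is a subsolution that starts below $a_1+\mu$ and tends to $1$ uniformly and exponentially. The state $0$ is treated symmetrically. ∎

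### B.2 Proof of Proposition 8

**Templates.** Write $W^\circ=W\cap(0,1)^d$. By compactness there are a finite set $F$ and $r>0$ such that, for all small $\eta$:

- all data take values in $[16\eta,1-16\eta]$;
- for each $(v_0,v_1)\in K_0\times K_1$ there is $x\in F$ with $v_1-v_0>6\eta$ on $B(x,2r)\subset W^\circ$.

Choose finitely many smooth templates $\theta_j$, $j\in J_1$, such that every $v\in K_1$ satisfies

$$v-5\eta<\theta_j<v-4\eta\tag{B.2}$$

for some $j\in J_1$, and every such template satisfies (B.2) for some $v\in K_1$. Choose $\theta_j$, $j\in J_0$, in the same way for the set $1-K_0$, with $J_0$ disjoint from $J_1$. All templates take values in $(11\eta,1-20\eta)$.

**Geometry.** Apply Lemma 7 to disjoint small balls in $W^\circ$. This gives disjoint compact connected sets $Q_j\subset W^\circ$, for $j\in J_0\cup J_1$. Each has nonempty interior and meets $B(x,r)$ for every $x\in F$. Choose the following cutoffs.

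- $\omega_j$ is supported in $\operatorname{int}Q_j$ and equals $1$ on some ball.
- $\chi_j$ equals $1$ near $Q_j$, and $\varphi_j$ equals $1$ on $\operatorname{supp}\chi_j$. The $\varphi_j$ have disjoint compact supports in $W^\circ$.
- $\psi$ has compact support $S\subset W$. It equals $1$ near a compact connected set $E'$ containing $E$ and every $\operatorname{supp}\varphi_j$. If $W=\Omega$, take $E'=\Omega$ and $\psi\equiv1$.
- For $Y=0,1$, $\zeta_Y$ has compact support in $W$. It equals $1$ near $S\setminus\bigcup_{j\in J_Y}\operatorname{int}Q_j$ and vanishes on $\operatorname{supp}\omega_j$ for $j\in J_Y$.

**The reaction term.** Let $\rho$ be a cutoff vanishing for $u\le1-4\eta$ and equal to $1$ for $u\ge1-3\eta$. Let $p_*$ be $p$ times a cutoff that is symmetric about $\frac12$, equals $1$ on $[0,1]$ and is supported in $(-\eta,1+\eta)$. Define $f(x,u)=f_1(x,u)-f_0(x,1-u)$, where

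$$f_Y(x,u)=B\,p_*(u)\sum_{j\in J_Y}\varphi_j-L_1\sum_{j\in J_Y}\chi_j\,\beta(u-\theta_j)-L_1\zeta_Y\,\beta(u-1+6\eta)+L_2\,\psi\,p_*(u)\rho(u).$$

The four terms are the lift, the veto, a *guard* that prevents accidental ignition, and the ignition. The map $u\mapsto1-u$ exchanges the two labels.

For $0\le t\le1$, put

$$y_j=\varphi_j\,(\theta_j+2\eta)+t\,\omega_j\,(1-3\eta-\theta_j).$$

Fix $B$ with $2\eta^2B>1+\sup|Hy_j|$ for all $j$. Set $A=B+1$ and $\tau=\eta/(A+1)$. We choose $L_1$ in Step 1, large enough for both labels, and then $L_2$ in Step 3.

**Step 1: no false ignition.** We claim that if $v\in K_0$, then $z<1-4\eta$ on $S$ for all time, whatever $L_2\ge0$ is.

Otherwise let $t_1$ be the first time at which $z=1-4\eta$ somewhere on $S$. On $W\times[0,t_1]$ the ignition term of $f_1$ vanishes along $z$. Consider a point where either $z\ge1-6\eta$, or $z\ge\theta_j$ and $x\in\operatorname{supp}\varphi_j$ for some $j\in J_1$. There the veto, guard and ignition terms of $f_0(x,1-z)$ vanish too. So at such points

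$$Hz\le A-L_1\sum_{j\in J_1}\chi_j\,\beta(z-\theta_j)-L_1\zeta_1\,\beta(z-1+6\eta).\tag{B.3}$$

For $L_1$ large, (B.3) permits two uses of the downward version of Lemma 6.

First, $z(0)<1-6\eta$. Part (i), with $N=\operatorname{int}\{\zeta_1=1\}$, gives

$$z<1-6\eta\quad\text{on }\Big(S\setminus\bigcup_{j\in J_1}\operatorname{int}Q_j\Big)\times[0,t_1].\tag{B.4}$$

Second, let $j\in J_1$, and let $v_1\in K_1$ satisfy (B.2) for this $j$. For some $x\in F$,

$$z(0)\le v+\eta<v_1-5\eta<\theta_j\quad\text{on }B(x,2r).$$

This ball contains a ball of radius $r$ centered on $Q_j$. Part (ii), with $N=\operatorname{int}\{\chi_j=1\}$, gives $z<\theta_j$ on $Q_j\times[\tau,t_1]$.

It remains to treat $Q_j$ for $t\le\min\{\tau,t_1\}$. Compare $z$ with $1-6\eta+(A+1)t$. This function exceeds $z$ initially, and on $\partial Q_j$ by (B.4). Interior contact is excluded by (B.3). Hence $z<1-5\eta$ there.

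Altogether $z(t_1)<1-5\eta$ on $S$, a contradiction. By symmetry,

$$v\in K_1\quad\Longrightarrow\quad z>4\eta\ \text{ on }S\times[0,\infty).\tag{B.5}$$

**Step 2: the correct lift succeeds.** Let $v\in K_1$, and choose $j\in J_1$ satisfying (B.2). We claim that $z>y_j$ on $\operatorname{supp}\varphi_j\times[0,1]$. Initially $y_j\le\theta_j+2\eta<z$. On the lateral boundary $y_j=0<z$, by (B.5).

At a contact point, $4\eta<y_j\le\min\{\varphi_j,1-\eta\}$. Every negative contribution to $f$ vanishes there:

- The veto of $f_1$ vanishes because $y_j\ge\theta_j+2\eta$ on $\operatorname{supp}\chi_j$.
- The guard of $f_1$ vanishes because $\zeta_1=0$ on $\operatorname{supp}\omega_j$, while $y_j<1-8\eta$ elsewhere.
- The lift of $f_0$ vanishes because the supports are disjoint.
- The ignition of $f_0$ vanishes by (B.5).

Thus $Hz\ge B\varphi_j\,p(y_j)-1\ge2\eta^2B-1>Hy_j$, which is impossible. In particular, $z(1)>1-\eta$ on a ball where $\omega_j=1$.

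**Step 3: ignition.** On $N=\operatorname{int}\{\psi=1\}$, (B.5) gives $Hz\ge-A'$ wherever $z\le1-2\eta$, with $A'=B+2L_1+1$. Where $1-3\eta\le z\le1-2\eta$, it gives $Hz\ge\eta L_2/2-A'$. For large $L_2$, Lemma 6(ii) with $Q=E'$, starting time $1$ and travel time $1$ yields $z>1-2\eta$ on $E'\times[2,\infty)$. This proves (a).

If $t\ge2$ and $z(x,t)\le1-8\eta$, then $x\notin E'$, so all lifts and vetoes vanish. The guard and ignition of $f_1$ vanish at this level, and the ignition of $f_0$ vanishes by (B.5). Only the guard of $f_0$ remains, and its contribution is nonnegative. This proves (b). The statements for $K_0$ follow by symmetry.

Finally, $f\ge(L_2-B)\,p$ on $E\times[1-3\eta,1]$. Taking $L_2\ge B+1$ and using symmetry gives (c). ∎

### B.3 Proof of Proposition 9

Let $\phi_k$, $k\in\mathbb Z/6$, be smooth bumps of height $1$ with disjoint supports, placed in this order in $(0,1)$. Let each cross the level $\frac23$ exactly twice, transversally. Put

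$$P_i=\tfrac14+\tfrac38\sum_{k\equiv i\ (2)}\phi_k,\qquad N_j=\tfrac34-\tfrac38\sum_{k\equiv j\ (3)}\phi_k.$$

Take $K_1=\{P_0,P_1\}$ and $K_0=\{N_0,N_1,N_2\}$. Reading indices modulo $2$ and $3$ respectively, let

$$z_k=u(t;P_k)-u(t;N_k),\qquad I_k(t)=\{z_k(\cdot,t)>0\}.$$

The six values of $k$ list all six pairs. Since $I_k(0)=\{\phi_k>\frac23\}$ is nonempty, the classes are compatible. Note the identity

$$z_k+z_{k+1}=z_{k+3}+z_{k+4}.\tag{B.6}$$

Suppose (1.2) holds. By comparison, no $I_k(t)$ is ever empty. Each $z_k$ solves an equation $\partial_tz=\varepsilon^2\partial_x^2z+c(x,t)z$ with $c$ bounded. For such equations, with Neumann or periodic conditions, the number of zeros does not increase (Angenent, 1988). So $z_k(\cdot,t)$ has at most two zeros. Order $[0,1]$ cyclically by joining its ends. Then $z_k(\cdot,t)$ cannot alternate in sign at four cyclically ordered points.

Call $t$ *good* if the sets $I_k(t)$ are pairwise disjoint and contain points $\xi_k$ in the cyclic order $0,\dots,5$. We always choose such points away from the zeros of all the $z_l$. At a good time, every such choice has the same cyclic order, since otherwise some $z_k$ would alternate.

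The time $0$ is good. A limit of good times is good, because overlaps and strict signs at finitely many points persist at nearby times.

Good times also form an open set. Near a good time the signs of all $z_l(\xi_k)$ persist. So $I_k$ stays in the open arc from $\xi_{k-1}$ to $\xi_{k+1}$ through $\xi_k$. A point can then belong to at most two of the sets, and these must be consecutive. But by (B.6), a point of $I_k\cap I_{k+1}$ would also belong to $I_{k+3}$ or $I_{k+4}$. Hence the sets remain disjoint.

Thus all times are good. Yet (1.2) makes every $I_k(t)$ equal to $[0,1]$ for large $t$, a contradiction. ∎
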